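# The Exact Cost of Differential Privacy under Composition in Every Norm, with a Polynomial-Time Optimal Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian noise is the standard tool for releasing sums of vectors under differential privacy. We determine the least possible error, including its leading constant, when $T$ such sums share one $(\varepsilon,\delta)$ budget. The data domain is any bounded subset of $\mathbb R^d$, the error is measured in any norm, and the number of individuals is unrestricted. As $T\to\infty$, the optimal error is $(1+o(1))\,\sigma F\sqrt T$. Here $\sigma$ is a scalar noise level that does not depend on the domain or the norm, and $F$ is the least error of a noise whose Fisher information is at most one along every difference of data points. The lower bound covers data-dependent mechanisms and arbitrary correlations between releases. Although $F$ is an infimum over densities on $\mathbb R^d$, we approximate it within a factor $1+\eta$, and sample a matching noise, in time polynomial in $d$ and $1/\eta$. It follows that Gaussian noise is asymptotically optimal for squared Euclidean error, slightly suboptimal for the absolute error of counts, and suboptimal by a factor of order $\sqrt{\log d}$ for the maximum error of histograms.

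## 1 Introduction

The Gaussian mechanism (Dwork et al., 2006a) makes a vector-valued statistic differentially private (Dwork et al., 2006b) by adding $N(0,\Sigma)$ noise. How well it hides a change $v$ depends only on the Mahalanobis length $\mu=\sqrt{v^\top\Sigma^{-1}v}$. The two output laws are $(\varepsilon,\delta)$-indistinguishable precisely when

$$\Delta(\mu):=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big)\le\delta, \tag{1}$$

where $\Phi$ is the standard normal distribution function (Balle and Wang, 2018). In gradient methods, federated analytics and periodic reporting, the same individuals contribute to many releases, and one privacy budget must cover all of them.

Edmonds et al. (2020) single out a central question of the field: can one characterize the error that privacy forces on a given family of linear queries, and attain it efficiently? In this article we answer both parts in the limit of many releases, for every domain and every norm, with the exact leading constant.

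### 1.1 Previous Optimality Results

The geometric study of optimal noise began with Hardt and Talwar (2010). Bhaskara et al. (2012) and Nikolov et al. (2013) obtained mechanisms within polylogarithmic factors of the optimum. For squared Euclidean error and large data sets, Edmonds et al. (2020) showed that the best Gaussian noise, that is, the matrix mechanism of Li et al. (2010), loses only $O(\sqrt{\log(1/\delta)})$. Nikolov and Tang (2024) compared Gaussian noise with all unbiased mechanisms in $\ell_p$ for $p\ge2$, with a loss of $O(\sqrt{\min\{p,\log d\}\log(1/\delta)})$. For $T$ counting queries, the order $\sqrt{T\log(1/\delta)}/\varepsilon$ is optimal by Steinke and Ullman (2016). Dagan and Kur (2022) attain this order in the maximum norm using bounded noise.

A second line of work seeks sharp constants. A composition of many independent mechanisms behaves like a Gaussian one (Sommer et al., 2019; Dong et al., 2022). Alghamdi et al. (2022) therefore minimize the Kullback–Leibler divergence between a scalar noise and its shifts. For small shifts this amounts to minimizing Fisher information, which leads to a Schrödinger equation (Alghamdi et al., 2023a; see also Farokhi and Sandberg, 2019). Vector queries have been treated under rotational symmetry (Alghamdi et al., 2023b).

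In high dimension, Dong et al. (2021) combine a central limit theorem for a class of log-concave noises with the Cramér–Rao inequality to argue for Gaussian noise. Wei et al. (2026) prove its asymptotic optimality among additive noises under Euclidean sensitivity.

### 1.2 Limitations of the Existing Theory

The first limitation concerns lower bounds. Those that hold for all mechanisms lose at least a constant factor. Those that are sharp restrict the competitors through independence or regularity, or they rely on rotational symmetry. Fisher information is thus a well-motivated proxy for privacy, but it was not known to determine the optimum for a general domain and norm.

The second limitation is computational. Without symmetry, minimizing Fisher information requires solving a partial differential equation in $d$ variables, and a grid for this has size exponential in $d$. Restricting to Gaussian noise makes the problem finite-dimensional, but can cost an unbounded factor.

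### 1.3 Overview of the Approach and Contributions

Fix $\varepsilon>0$, $\delta\in(0,1)$, an exponent $r\ge1$, a norm $\|\cdot\|$ on $\mathbb R^d$, and a bounded set $K\subset\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm. We assume that $S=K-K$ spans $\mathbb R^d$, and remove this assumption in Remark 3.5.

A data set is an array $X=(x_{i,t})\in K^{n\times T}$, and two data sets are neighbours if they differ in one row. The aim is to release $Q(X)=(\sum_i x_{i,t})_{t\le T}$. For a random $Z=(Z_1,\dots,Z_T)$, put

$$\operatorname{err}(Z)=\Big(\frac1T\sum_{t=1}^T\mathrm E\|Z_t\|^r\Big)^{1/r},\qquad \operatorname{opt}_T=\sup_n\,\inf_{\mathcal M}\,\sup_X\,\operatorname{err}\big(\mathcal M(X)-Q(X)\big).$$

The infimum runs over all $(\varepsilon,\delta)$-differentially private mechanisms. We also write $\operatorname{err}(Z)$ for a single random vector, which is the case $T=1$. As in Hardt and Talwar (2010), the size of the data set is unrestricted.

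Our first result, Theorem 3.4, is the formula

$$\lim_{T\to\infty}\frac{\operatorname{opt}_T}{\sqrt T}=\sigma_r(\varepsilon,\delta)\,F(S),\qquad F(S)=\inf\big\{\operatorname{err}(Z):\ v^\top J(Z)v\le1\ \text{ for all }v\in S\big\},$$

where $J(Z)$ is the Fisher information matrix. The factor $\sigma_r$ is a convexified Gaussian noise level. For $\varepsilon\le1$ and $\delta\le0.1$, for example, it equals the usual level $1/\Delta^{-1}(\delta)$.

The main work is the lower bound. We run the heat flow on an arbitrary private noise and stop where its Fisher information is nearly constant. At that time, its privacy curve under random shifts is close to a mixture of the curves (1).

Our second result, Theorem 4.3, is a polynomial-time approximation scheme for $F(S)$, together with a sampler. The noise is read off a closed chain of points, in which each point is penalized by its norm and each link by its Mahalanobis length. The chain has a log-concave law, and its Mahalanobis metric is built greedily from vectors of $S$.

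Together these give an efficient mechanism within a factor $1+\eta$ of the limiting optimum (Corollary 4.4). Its privacy and error guarantees hold once $T$ exceeds a threshold that does not depend on the dimension, the domain or the norm.

### 1.4 Organization of the Paper

Section 2 defines the two factors of the limit and proves their basic properties. Section 3 establishes the limit. Section 4 gives the algorithm. Section 5 applies the results to standard queries and discusses what remains open.

## 2 Foundations: Privacy Curves and Fisher Information

Throughout, $g$ is a standard normal variable, $\varphi$ is its density, and $g_r=(\mathrm E|g|^r)^{1/r}$. We write $\gamma_C$ for the density of $N(0,C)$.

### 2.1 Privacy Curves and the Gaussian Noise Level

For two laws, or two random variables, let $H(P\,\|\,Q)=\sup_B\,[P(B)-e^\varepsilon Q(B)]$. A mechanism is $(\varepsilon,\delta)$-differentially private if $H(\mathcal M(X)\,\|\,\mathcal M(X'))\le\delta$ for all neighbours $X,X'$.

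The function $H$ is jointly convex and does not increase under post-processing. It equals $\mathrm E_Q(dP/dQ-e^\varepsilon)_+$ when $P\ll Q$, and it satisfies

$$|H(P\,\|\,Q)-H(P'\,\|\,Q')|\le \operatorname{TV}(P,P')+e^\varepsilon\operatorname{TV}(Q,Q'). \tag{2}$$

We have $H(N(\mu,1)\,\|\,N(0,1))=\Delta(\mu)$ and $\Delta'(\mu)=\varphi(\mu/2-\varepsilon/\mu)$. Hence $\Delta$ is an increasing, $0.4$-Lipschitz bijection from $[0,\infty)$ to $[0,1)$.

By a *smooth hinge* we mean a mollification $\chi$ of $x\mapsto(x-e^\varepsilon)_+$. It is convex, its first three derivatives are bounded, and it can be chosen uniformly as close to $(x-e^\varepsilon)_+$ as desired.

**Definition 2.1.** We set

$$\sigma_r(\varepsilon,\delta)=\inf\big\{(\mathrm E\sigma^r)^{1/r}:\ \mathrm E\,\Delta(1/\sigma)\le\delta\big\},$$

where $\sigma$ ranges over positive random variables with finitely many values.

**Lemma 2.2.** *The function $\sigma_r(\varepsilon,\cdot)$ is continuous on $(0,1)$. If $\Delta^{-1}(\delta)\le1$, then $\sigma_r(\varepsilon,\delta)=1/\Delta^{-1}(\delta)$.*

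*Proof.* Mixing laws of $\sigma$ shows that $\sigma_r^r$ is convex in $\delta$. It is finite, hence continuous.

Let $k(x)=\Delta^{-1}(x)^{-r}$. At $x=\Delta(\mu)$ we have

$$k'(x)=-\frac{r}{\mu^{r+1}\varphi(\mu/2-\varepsilon/\mu)}.$$

The logarithmic derivative of the denominator in $\mu$ is $(r+1)/\mu-\mu/4+\varepsilon^2/\mu^3$. This is decreasing, and it is positive for $\mu\le1$. So $k$ is first convex and then concave, with $k(1^-)=0$, and $\delta$ lies in the convex part.

Let $\ell$ be the tangent to $k$ at $\delta$, and let $\mu=\Delta^{-1}(\delta)\le1$. Both $\delta$ and $\mu\varphi(\mu/2-\varepsilon/\mu)$ are at most $0.4$, which gives $\ell(1)\le0$. Thus $k\ge\ell$ on the convex part and at both ends of the concave part, hence everywhere. Since $\ell$ is decreasing, every feasible $\sigma$ satisfies

$$\mathrm E\sigma^r=\mathrm E\,k(\Delta(1/\sigma))\ge\ell(\delta)=k(\delta).$$

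A constant $\sigma$ attains this value. ∎

### 2.2 Admissible Noise and the Fisher Radius

A random vector $Z$ is *regular* if it has a density $p$ with $\sqrt p\in W^{1,2}$. Its score is $\nabla\log p(Z)$, and $J(Z)$ is the second moment matrix of the score. We use the following standard facts (Stam, 1959; Johnson, 2004).

**(F1)** The matrix $J$ is convex in the law, satisfies $J(aZ)=J(Z)/a^2$, and does not increase when an independent vector is added. The Fisher information of a marginal is at most the corresponding diagonal block. Moreover, $\int|\partial_vp|\le\sqrt{v^\top Jv}$.

**(F2)** Let $Z\in\mathbb R^D$ be square integrable, and let $Y_s=Z+B_s$ for an independent standard Brownian motion $B$. For $s>0$, the vector $Y_s$ is regular. Write $\rho_s$ for its score and $I_s=\mathrm E|\rho_s|^2$. Then $I_s\le D/s$, and for $0<s<s'$,

$$\mathrm E|\rho_s-\rho_{s'}|^2=I_s-I_{s'},\qquad \mathrm E[Y_{s'}-Y_s\mid Y_{s'}]=-(s'-s)\rho_{s'},$$

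$$h(Y_{s'})-h(Y_s)=\frac12\int_s^{s'}I_u\,du,$$

where $h$ denotes differential entropy.

**Definition 2.3.** A regular $Z\in\mathbb R^d$ is *admissible* for $S$ if $v^\top J(Z)v\le1$ for all $v\in S$. The *Fisher radius* $F(S)$ is the infimum of $\operatorname{err}(Z)$ over admissible $Z$.

The next lemma replaces the constraints indexed by $S$ with a single average.

**Lemma 2.4.** *Let $S$ be finite, symmetric and spanning, and let $\eta\in(0,1)$. There is a symmetric probability measure $\lambda$ on $S$, with non-singular covariance $A$, such that every regular $Z$ satisfies*

$$\operatorname{err}(Z)^2\operatorname{Tr}(AJ(Z))\ge(1-\eta)F(S)^2.$$

*Proof.* Let $\mathcal C$ be the set of $y\in\mathbb R^S$ for which some $Z$ with $\operatorname{err}(Z)\le1$ has $v^\top J(Z)v\le y_v$ for all $v$. By (F1), $\mathcal C$ is convex. By scaling, it is disjoint from the open convex set $\{y:\max_v y_v<F(S)^2\}$.

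Separating the two sets gives a probability vector $\lambda$ with $\sum_v\lambda_vy_v\ge F(S)^2$ on $\mathcal C$. Symmetrize $\lambda$, and mix in the uniform measure on $S$ with weight $\eta$. This proves the claim when $\operatorname{err}(Z)=1$, and the general case follows by scaling. ∎

For the upper bound we need a dimension-free smoothing device. A sum of a few admissible noises nearly contains a Gaussian component along any prescribed $v\in S$.

**Lemma 2.5.** *Let $Z_1,\dots,Z_q$ be independent copies of $Z$, where $v^\top J(Z)v\le1$. There is a random vector $U$, independent of $g$, such that*

$$\operatorname{TV}\big(Z_1+\dots+Z_q,\ U+gv/q\big)\le2^{-q}+P(|g|>q/4).$$

*Proof.* Choose the density $p$ to be absolutely continuous on almost every line parallel to $v$, and put $p_-(x)=\inf_{|t|\le1/4}p(x+tv)$. Then

$$p_-(x)\ge p(x)-\int_{-1/4}^{1/4}|\partial_vp(x+tv)|\,dt,$$

so $\int p_-\ge1/2$ by (F1).

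Let $\nu$ be the law of $gv/q$ conditioned on $|g|\le q/4$. By construction $\nu*p_-\le p$, so $p$ is $\nu*p_-$ plus a positive measure of mass at most $1/2$. Hence $p^{*q}$ is the convolution of $\nu$ with a positive measure, plus a positive remainder of mass at most $2^{-q}$. Normalize the first measure to obtain the law of $U$, and remove the conditioning on $g$. ∎

## 3 The Optimal Error under Composition

In this section, $o(1)$ refers to the limit $T\to\infty$.

### 3.1 Attaining the Limit

The following result is a central limit theorem in the spirit of Dong et al. (2022), made uniform over all admissible noises.

**Proposition 3.1.** *Let $Z$ be admissible for $S$, let $\eta\in(0,1)$, and let $\sigma$ be positive with finitely many values. For $T\ge2$ put $q=\lceil8\log T\rceil$. Draw $\sigma$ once, and add to release $t$ the noise*

$$\sigma\sqrt T\,\Big(Z_{t,0}+\frac\eta q\sum_{j=1}^qZ_{t,j}\Big), \tag{3}$$

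*where the $Z_{t,j}$ are independent copies of $Z$. The error is at most $(1+\eta)(\mathrm E\sigma^r)^{1/r}\operatorname{err}(Z)\sqrt T$. The mechanism is $(\varepsilon,\ \mathrm E\Delta(1/\sigma)+o(1))$-differentially private, where the $o(1)$ term depends only on $T$, $\varepsilon$, $\eta$ and the law of $\sigma$.*

*Proof.* The error bound is Minkowski's inequality. For privacy, convexity of $H$ lets us fix $\sigma=1/\mu$. After division by $\sigma\sqrt T$, passing to a neighbouring data set shifts release $t$ by $\mu v_t/\sqrt T$ for some $v_t\in S$.

By Lemma 2.5, the bracket in (3) is within total variation $o(1/T)$ of

$$Y_t=Z_{t,0}+\frac\eta qU_t+\frac{\eta}{q^2}\,g_tv_t.$$

By (2), we may use the noises $Y_t$ instead. The shift now amounts to adding $b=\mu q^2/(\eta\sqrt T)$ to $g_t$. Note that $b\ge\mu/\sqrt T$ and $Tb^3\to0$. The likelihood ratio of release $t$ is

$$L_t=\mathrm E\big[e^{bg_t-b^2/2}\mid Y_t\big].$$

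Gaussian integration by parts shows that $-\mathrm E[bg_t\mid Y_t]$ is the score of $Y_t$ along $\mu v_t/\sqrt T$. By (F1), its second moment is at most $\mu^2/T$. For $b\le1$ we also have $\mathrm E(e^{bg-b^2/2}-1-bg)^2\le b^4$. Jensen's inequality therefore gives

$$\mathrm EL_t=1,\qquad \operatorname{Var}L_t\le\frac{\mu^2}T+3b^3,\qquad \mathrm E|L_t-1|^3=O(b^3).$$

Let $\Lambda_1,\dots,\Lambda_T$ be independent copies of $\exp(\mu g/\sqrt T-\mu^2/(2T))$. They have mean one, variance at least $\mu^2/T$, and $\mathrm E|\Lambda_t-1|^3=O(b^3)$.

Fix a smooth hinge $\chi$, and replace the factors in $\mathrm E\chi(\prod_tL_t)$ by the $\Lambda_t$ one at a time. At each step, the product $\Pi$ of the other factors satisfies $\mathrm E\Pi^3\le\exp(3\mu^2+O(Tb^3))=O(1)$. Since $\chi''\ge0$, Taylor's theorem gives

$$\mathrm E\chi(\Pi L_t)-\mathrm E\chi(\Pi\Lambda_t)\le\tfrac12\mathrm E[\Pi^2\chi''(\Pi)]\,(\operatorname{Var}L_t-\operatorname{Var}\Lambda_t)+O(b^3)\le O(b^3).$$

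The total over all $T$ steps is at most $o(1)$. Finally, $\mathrm E(\prod_t\Lambda_t-e^\varepsilon)_+=\Delta(\mu)$, and $\chi$ is arbitrarily close to the hinge. ∎

### 3.2 Reduction to Additive Noise

The next lemma is a version of the averaging argument of Bhaskara et al. (2012).

**Lemma 3.2.** *If $K$ is finite, there is a random $Z\in(\mathbb R^d)^T$ with $\operatorname{err}(Z)\le\operatorname{opt}_T+1$ and $H(Z+w\,\|\,Z)\le\delta+2/T$ for all $w\in S^T$.*

*Proof.* Take $n=(T+1)|K|^T$ and a private mechanism $\mathcal M$ with error at most $\operatorname{opt}_T+1$. By first permuting the rows at random, we may assume that $\mathcal M$ depends only on how often each row occurs.

Fix $u_0\in K^T$. Form $X$ by giving each other element of $K^T$ an independent multiplicity, uniform on $\{1,\dots,T\}$, and filling the remaining rows with $u_0$. Set $Z=\mathcal M(X)-Q(X)$, which has the required error.

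Write $w=y-x$ with $x,y\in K^T$, and obtain $X'$ from $X$ by replacing one row $x$ with $y$. The multiplicities of $X$ and $X'$ have laws within total variation $2/T$. Hence

$$\mathcal M(X')-Q(X)=\mathcal M(X')-Q(X')+w$$

is within total variation $2/T$ of $Z+w$. Privacy and convexity give $H(\mathcal M(X')-Q(X)\,\|\,Z)\le\delta$, and (2) completes the proof. ∎

### 3.3 The Lower Bound

We now bound the error of an arbitrary private noise. Choosing a good noise level by pigeonholing is familiar from the decomposition of measures by Gaussian channels (see e.g. El Alaoui and Montanari, 2022).

**Proposition 3.3.** *Let $S$ be finite, symmetric and spanning. For each $T$, let $Z\in(\mathbb R^d)^T$ satisfy $\max_{w\in S^T}H(Z+w\,\|\,Z)\le\delta+o(1)$. Then*

$$\liminf_{T\to\infty}\frac{\operatorname{err}(Z)}{\sqrt T}\ge\sigma_r(\varepsilon,\delta)F(S).$$

*Proof.* Fix $\eta,\beta\in(0,1)$, and take $\lambda$ from Lemma 2.4. A linear change of coordinates that carries $S$ and the norm along leaves the statement unchanged, so we assume that $\lambda$ has identity covariance. We may also assume that $Z$ is bounded. Indeed, setting it to zero outside a sufficiently large ball does not increase the error and changes $H$ by $o(1)$.

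Use the notation of (F2) with $D=dT$, and let $p_s$ be the density of $Y_s$. Put $u=\lceil\sqrt T\rceil$. On $[\beta T,2\beta T]$, the function $I_s$ is non-increasing with values in $[0,d/\beta]$. This interval contains a number of disjoint subintervals of length $u+1$ that tends to infinity. We can therefore choose $s$ and $s'=s+1+u$ in it with

$$I_s-I_{s'}=o(1). \tag{4}$$

*Step 1: passing to Gaussian shifts.* Let $\Psi(w)=H(Y_s+w\,\|\,Y_s)$. By post-processing, $\Psi\le\delta+o(1)$ on $S^T$. We have $\Psi(w)=\mathrm E(L_w-e^\varepsilon)_+$, where

$$L_w=\mathrm E\Big[\exp\Big(\frac{\langle w,B_s\rangle}s-\frac{|w|^2}{2s}\Big)\,\Big|\,Y_s\Big].$$

Differentiating the exponential $k$ times in $w$ along a unit vector $e$ multiplies it by $s^{-k/2}$ times a Hermite polynomial in $\langle e,B_s-w\rangle/\sqrt s$. By the inequalities of Jensen and Hölder, there is a universal $c$ such that

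$$(\mathrm E|\partial_e^kL_w|^3)^{1/3}\le c\,s^{-k/2}e^{c|w|^2/s},\qquad k=1,2,3.$$

For a smooth hinge $\chi$, the third directional derivatives of $\Psi_\chi(w)=\mathrm E\chi(L_w)$ are therefore $O(s^{-3/2}e^{3c|w|^2/s})$.

Start with $w\sim\lambda^{\otimes T}$ and replace its blocks, one at a time, by standard Gaussian vectors. The first two moments agree. So the replacement of block $t$ changes $\mathrm E\Psi_\chi(w)$ by at most $O(s^{-3/2})$ times the larger of the values of $\mathrm E[|w_t|^3e^{3c|w|^2/s}]$ before and after it. These expectations are bounded uniformly for large $T$, because $s\ge\beta T$ and the blocks are independent and either bounded or Gaussian.

The total change is $O(Ts^{-3/2})=o(1)$. Since $\chi$ is arbitrarily close to the hinge,

$$\mathrm E\Psi(G)\le\delta+o(1),\qquad G\sim N(0,I_D). \tag{5}$$

*Step 2: the privacy curve is a Gaussian mixture.* With $\gamma=\gamma_{I_D}$, consider four probability densities in $(y,w)$:

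$$P=p_s(y-w)\gamma(w),\qquad R=p_s(y)\gamma(w),$$

$$P'=p_{s+1}(y)\,\gamma\big(w+\nabla\log p_{s+1}(y)\big),\qquad R'=p_{s+1}(y)\gamma(w).$$

Integrating first in $y$ gives $H(P\,\|\,R)=\mathrm E\Psi(G)$. Integrating first in $w$ gives $H(P'\,\|\,R')=\mathrm E\Delta(|\rho_{s+1}|)$.

We show that the two pairs are close. By Pinsker's inequality,

$$\operatorname{TV}(R,R')\le\operatorname{TV}(B_s,B_{s+1})\le\sqrt D/s=o(1).$$

The density $P$ is the law of $(Y_{s+1},W)$, where $W=Y_{s+1}-Y_s$. By (F2),

$$\begin{aligned}\operatorname{KL}(P\,\|\,P')&=h(Y_{s+1})-h(Y_s)+\mathrm E\langle W,\rho_{s+1}\rangle+\tfrac12I_{s+1}\\&=\tfrac12\int_s^{s+1}I_a\,da-\tfrac12I_{s+1}\le\tfrac12(I_s-I_{s+1}).\end{aligned}$$

This is $o(1)$ by (4). Pinsker's inequality, (2) and (5) now give

$$\mathrm E\Delta(|\rho_{s+1}|)\le\delta+o(1). \tag{6}$$

*Step 3: separating the components.* Define the label $\xi=\lceil T\Delta(|\rho_{s+1}|)\rceil\in\{0,\dots,T\}$. It is a function of $Y_{s+1}$, so given $\xi$ the process still follows the heat flow after time $s+1$. Let $\rho'$ be the score of the conditional law of $Y_{s'}$ given $\xi$.

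Apply (F2) conditionally. Fisher information decreases and entropy increases along the flow, so

$$\begin{aligned}\frac u2\,\mathrm E|\rho'|^2&\le h(Y_{s'}\mid\xi)-h(Y_{s+1}\mid\xi)\\&\le h(Y_{s'})-h(Y_{s+1})+\log(T+1)\le\frac u2I_{s+1}+\log(T+1).\end{aligned}$$

The score of a mixture is the conditional mean of the component scores, that is, $\mathrm E[\rho'\mid Y_{s'}]=\rho_{s'}$. Hence $\mathrm E|\rho'-\rho_{s'}|^2=\mathrm E|\rho'|^2-I_{s'}=o(1)$. Together with (4) and (F2), this gives $\mathrm E|\rho'-\rho_{s+1}|^2=o(1)$.

For labels $j$ of positive probability, put

$$\mu_j^2=\mathrm E[|\rho'|^2\mid\xi=j],\qquad a_j^2=\mathrm E[|\rho'-\rho_{s+1}|^2\mid\xi=j].$$

For $j<T$ we have $\mu_j\le\Delta^{-1}(j/T)+a_j$, and so $\Delta(\mu_j)\le j/T+a_j$. The last inequality is trivial for $j=T$. Averaging over $j$ and using (6), we obtain

$$\mathrm E\Delta(\mu_\xi)\le\delta+o(1). \tag{7}$$

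*Step 4: bounding the error.* Given $\xi=j$, let $J_t$ be the Fisher information matrix of the $t$-th block of $Y_{s'}$. By (F1), $\sum_t\operatorname{Tr}J_t\le\mu_j^2$. Write $F'=\sqrt{1-\eta}\,F(S)$. Lemma 2.4 and Jensen's inequality give

$$\frac1T\sum_t\mathrm E\big[\|(Y_{s'})_t\|^r\mid\xi=j\big]\ge\frac1T\sum_t\Big(\frac{F'}{\sqrt{\operatorname{Tr}J_t}}\Big)^r\ge\Big(\frac{F'\sqrt T}{\mu_j}\Big)^r.$$

By (7), the variable $\sigma=1/\mu_\xi$ is feasible in Definition 2.1 at level $\delta+o(1)$. Hence

$$\sigma_r(\varepsilon,\delta+o(1))\,F'\sqrt T\le\operatorname{err}(Y_{s'})\le\operatorname{err}(Z)+\sqrt{2\beta T}\operatorname{err}(N(0,I_d)).$$

Divide by $\sqrt T$ and let $T\to\infty$, using Lemma 2.2. Then let $\beta\to0$, and finally $\eta\to0$. ∎

**Theorem 3.4.** *For every bounded $K$, every norm, and all $r\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$,*

$$\lim_{T\to\infty}\frac{\operatorname{opt}_T}{\sqrt T}=\sigma_r(\varepsilon,\delta)\,F(K-K).$$

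*Proof.* For the upper bound, apply Proposition 3.1 with a nearly optimal $Z$ and with a $\sigma$ that is nearly optimal at a level $\delta'<\delta$. Then let $\eta\to0$ and $\delta'\to\delta$.

For the lower bound, choose a finite $K'\subset K$ with $S\subset(1+\eta)\operatorname{conv}(K'-K')$. A sufficiently fine net that contains a fixed affinely spanning subset has this property. Admissibility passes to convex hulls, so $F(S)\le(1+\eta)F(K'-K')$. Restricting the domain cannot increase $\operatorname{opt}_T$. Apply Lemma 3.2 and Proposition 3.3 to $K'$, and let $\eta\to0$. ∎

**Remark 3.5.** If $S$ does not span $\mathbb R^d$, use $S_\iota=S\cup\{\pm\iota e_1,\dots,\pm\iota e_d\}$. Adding $N(0,\iota^2I_d)$ to an admissible noise shows that $F(S)\le F(S_\iota)\le F(S)+O(\iota)$. Adding $N(0,\iota TI_d)$ to each block of a noise that hides $S^T$ gives one that hides $S_\iota^T$, at a cost of $\sqrt\iota$ in $\delta$ and $O(\sqrt{\iota T})$ in error. Letting $\iota\to0$ extends Proposition 3.3 to non-spanning sets containing $0$, and with it Theorem 3.4. The algorithm below can be run on $S_\iota$.

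## 4 Computing the Optimal Noise

We treat $r$ as a constant, and count oracle calls and real arithmetic operations. The norm is given by an evaluation oracle. The set $S$ is compact and is given by an oracle that maximizes $v^\top Mv$ over $S$ for any $M\succeq0$. Nikolov and Tang (2024) use this kind of access to optimize Gaussian noise. It is available by enumeration for an explicit list of points, and by an eigenvector computation for an ellipsoid.

With polynomially many calls one can find a basis in $S$ in which $S\subset[-2,2]^d$ (Awerbuch and Kleinberg, 2008). We use these coordinates, so that $e_1,\dots,e_d\in S$. We scale the norm so that $\max_j\|e_j\|=1$, and assume that a number $R$ with $\|x\|\ge R^{-1}\sum_j|x_j|$ is known. Write $F=F(S)$. Then

$$\tfrac18\le F\le2g_rd^{3/2}. \tag{8}$$

The upper bound comes from $N(0,4dI_d)$. For the lower bound, take $v\in S$ of norm one. An admissible $Z$ has $\operatorname{TV}(Z,Z+v)\le1/2$ by (F1). So $P(\|Z\|<\frac12)\le\frac12+P(\|Z\|\ge\frac12)$, which gives $\mathrm E\|Z\|\ge1/8$.

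We use the following result of Lovász and Vempala (2006). Let $V\ge0$ be a convex function on $\mathbb R^k$ with $V(0)=0$, given by an evaluation oracle. Suppose $\{V\le1\}$ lies between centred balls of known radii $r_0<r_1$. Then the density proportional to $e^{-V}$ can be sampled within total variation $\zeta$ in time polynomial in $k$, $\log(r_1/r_0)$ and $\log(1/\zeta)$.

### 4.1 Ring Measures

For a positive definite $C$ and an even integer $m$, the *ring measure* on $(\mathbb R^d)^m$ has density

$$\pi_C(x)=\frac1{\mathcal Z(C)}\prod_{j=1}^me^{-\|x_j\|^r}\gamma_C(x_{j+1}-x_j),\qquad x_{m+1}=x_1.$$

It is even, log-concave and invariant under cyclic shifts. It is the discretized path integral of computational physics (Ceperley, 1995), and the log-concavity of such products was exploited by Brascamp and Lieb (1976).

For $x\sim\pi_C$ and an independent $G_C\sim N(0,C)$, define

$$Z_C=\tfrac12(x_1+x_m+G_C),\qquad \mathcal E(C)=-\tfrac1m\log\mathcal Z(C),$$

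$$M_C=C^{-1}-C^{-1}\,\mathrm E[(x_1-x_m)(x_1-x_m)^\top]\,C^{-1}.$$

The matrix $M_C$ can be estimated from samples. The next lemma shows that it controls the Fisher information, the error and the growth of $\mathcal E$. Part (i) is a form of the inequality of Hoffmann-Ostenhof and Hoffmann-Ostenhof (1977), and part (ii) is the virial identity.

**Lemma 4.1.** *For every positive definite $C$:*

*(i) $J(Z_C)\preceq4M_C$. In particular, $M_C\succeq0$.*

*(ii) $r\,\mathrm E\|x_1\|^r=\operatorname{Tr}(CM_C)$.*

*(iii) For $\alpha>0$ and $v\in\mathbb R^d$,*

$$\mathcal E(C+\alpha vv^\top)-\mathcal E(C)\ge\tfrac\alpha2\,v^\top M_Cv-m\alpha^2(v^\top C^{-1}v)^2.$$

*Proof.* (i) On $L^2(\mathbb R^d)$, let $\mathcal W$ be multiplication by $e^{-\|x\|^r}$ and let $\mathcal P$ be convolution with $\gamma_C$. Both operators are positive semidefinite. Hence so are $\mathcal T=\mathcal W^{1/2}\mathcal P\mathcal W^{1/2}$ and

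$$\mathcal G=\mathcal W^{1/2}\mathcal T^{m-1}\mathcal W^{1/2}/\mathcal Z(C).$$

The pair $(x_1,x_m)$ has density $\mathcal G(x,y)\gamma_C(x-y)$. Put $\phi_z(x)=\gamma_{C/2}(z-x)$. Since

$$\gamma_C(x-y)\,\gamma_{C/4}\big(z-\tfrac{x+y}2\big)=\phi_z(x)\phi_z(y),$$

the density of $Z_C$ is $p(z)=\langle\phi_z,\mathcal G\phi_z\rangle$. Differentiating in $z$ and applying the Cauchy–Schwarz inequality for $\mathcal G$ gives

$$(\partial_vp)^2/p\le4\langle\partial_v\phi_z,\mathcal G\,\partial_v\phi_z\rangle.$$

Now integrate in $z$, using

$$\int\partial_v\phi_z(x)\,\partial_v\phi_z(y)\,dz=\big(v^\top C^{-1}v-(v^\top C^{-1}(x-y))^2\big)\gamma_C(x-y).$$

The result is $v^\top J(Z_C)v\le4v^\top M_Cv$.

(ii) Write $\pi_C\propto e^{-V}$. Differentiating $\int e^{-V(tx)}dx=t^{-md}\int e^{-V}$ at $t=1$ gives

$$r\,\mathrm E\|x_1\|^r+\mathrm E\,(x_1-x_m)^\top C^{-1}(x_1-x_m)=d,$$

which is the claim.

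(iii) Let $C_t=C+tvv^\top$, $a=v^\top C_t^{-1}v$ and $w_j=v^\top C_t^{-1}(x_{j+1}-x_j)$. The first two $t$-derivatives of $\log\gamma_{C_t}(x_{j+1}-x_j)$ are $(w_j^2-a)/2$ and $a^2/2-aw_j^2$. Thus $\frac d{dt}\mathcal E(C_t)=\frac12v^\top M_{C_t}v$.

By (i), $\mathrm Ew_j^2\le a$ under $\pi_{C_t}$. A symmetric log-concave variable has kurtosis at most $6$, so

$$\mathrm Ew_j^4\le6a^2. \tag{9}$$

Consequently

$$\frac{d^2}{dt^2}\log\mathcal Z(C_t)\le\operatorname{Var}\Big(\tfrac12\sum_jw_j^2\Big)+\tfrac12ma^2\le2m^2a^2.$$

Since $a\le v^\top C^{-1}v$, Taylor's theorem gives the claim. ∎

We say that $C$ has *weight* $\tau$ if $C=\sum_kc_kv_kv_k^\top$ with $v_k\in S$, $c_k\ge0$ and $\sum_kc_k=\tau$. In that case $C_{jj}\le4\tau$, and therefore

$$\operatorname{err}(G_C)\le b\sqrt\tau,\qquad b:=2g_rd.$$

The following lemma ties $\mathcal E$ to the unknown optimum $F$.

**Lemma 4.2.** *If $C$ is positive definite of weight $\tau$, then for every $s>0$,*

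$$e^{-\mathcal E(C)}\ge1-\frac\tau{8s^2}-(sF+b\sqrt\tau)^r.$$

*Moreover, $\mathcal E(c_0I_d)\ge-\frac1m\big(1+d\log(2R/\sqrt{c_0})\big)$ for every $c_0>0$.*

*Proof.* We have $\mathcal Z(C)=\|\mathcal T^{m/2}\|_{HS}^2\ge\|\mathcal T\|_{op}^m$. So $e^{-\mathcal E(C)}\ge\langle\psi,\mathcal T\psi\rangle$ for every unit vector $\psi\in L^2$.

Take an admissible $Z$, and let $\psi$ be the square root of the density of $sZ$. From $e^{-x}\ge1-x$ and symmetry in $x$ and $y$,

$$\langle\psi,\mathcal T\psi\rangle\ge\langle\psi,\mathcal P\psi\rangle-\iint\|x\|^r\psi(x)\psi(y)\gamma_C(x-y)\,dx\,dy.$$

By Plancherel's theorem, the first term is at least $1-\frac18\operatorname{Tr}(CJ(sZ))\ge1-\tau/(8s^2)$. By $2\psi(x)\psi(y)\le\psi(x)^2+\psi(y)^2$, the double integral is at most

$$\tfrac12\mathrm E\|sZ\|^r+\tfrac12\mathrm E\|sZ+G_C\|^r\le\big(s\operatorname{err}(Z)+b\sqrt\tau\big)^r.$$

Taking the infimum over $Z$ proves the first claim.

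For the second, discard the factors $e^{-\|x_j\|^r}$ with $j\ge2$ and use $\|x\|^r\ge\|x\|-1$. This gives

$$\mathcal Z(c_0I_d)\le\gamma_{mc_0I_d}(0)\int e^{1-\|x\|}dx\le c_0^{-d/2}\,e\,(2R)^d.\qquad∎$$

### 4.2 A Greedy Algorithm

For $\eta\in(0,1/10]$ and a sufficiently small constant $c_r>0$, set

$$\tau_1=c_r\eta^6d^{-9},\qquad \tau_0=\eta^3\tau_1,\qquad c_0=\tau_0/d,\qquad \omega=\eta/256.$$

Let $m$ be the least even integer above $512\,(1+d\log(2R/\sqrt{c_0}))/(\eta\tau_1)$. Let $\alpha$ be the largest number not exceeding $\omega c_0^2/(32md^2)$ for which $(\tau_1-\tau_0)/\alpha$ is an integer.

> **Algorithm 1: Nearly optimal admissible noise.**
>
> **Input:** oracles for the norm and for $S$, and the numbers $R$ and $\eta$.
>
> Set $C\leftarrow c_0I_d$. For $\tau=\tau_0,\ \tau_0+\alpha,\ \dots,\ \tau_1-\alpha$:
>
> 1. From samples of $\pi_C$, compute $\widehat M$ with $M_C\preceq\widehat M\preceq M_C+\frac\omega{4d}I_d$.
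> 2. Compute $\kappa=\max_{v\in S}v^\top\widehat Mv$ and a maximizer $v$.
> 3. Record the noise $2\sqrt\kappa\,Z_C$ and the value $\widehat F=2\sqrt\kappa\,\big((\tau\kappa/r)^{1/r}+b\sqrt\tau\big)$.
> 4. Update $C\leftarrow C+\alpha vv^\top$.
>
> **Output:** the recorded noise with the least value $\widehat F$.

**Theorem 4.3.** *Algorithm 1 can be implemented in time polynomial in $d$, $1/\eta$, $\log R$ and $\log(1/\zeta)$. With probability at least $1-\zeta$, its output $Z$ is admissible and*

$$F\le\operatorname{err}(Z)\le\widehat F\le(1+15\eta)F.$$

*The law of $Z$ is symmetric and log-concave. It can be sampled within total variation $\zeta$ in time polynomial in the same parameters.*

*Proof.* *Running time.* Both $m$ and the number of iterations are polynomial, and $C\succeq c_0I_d$ throughout. For the potential $V$ of $\pi_C$, the set $\{V\le1\}$ contains a centred ball of inverse polynomial radius and lies in the ball of radius $R\sqrt m$. So $\pi_C$ can be sampled in polynomial time.

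By (9), each entry of $C^{-1}(x_1-x_m)(x_1-x_m)^\top C^{-1}$ has variance at most $6/c_0^2$. Medians of means therefore estimate $M_C$ within $\omega/(8d)$ in operator norm from polynomially many samples. Adding $\frac\omega{8d}I_d$ gives $\widehat M$. By a union bound, step 1 succeeds in all iterations with probability at least $1-\zeta$. We work on this event.

*Every recorded noise is admissible.* Lemma 4.1(i) gives $v^\top J(Z_C)v\le4\kappa$ on $S$, so $2\sqrt\kappa Z_C$ is admissible. The current $C$ has weight $\tau$, so Lemma 4.1(ii) gives $\mathrm E\|x_1\|^r\le\tau\kappa/r$. Hence $\operatorname{err}(2\sqrt\kappa Z_C)\le\widehat F$.

*Some recorded value is nearly optimal.* Let $\theta=r/(r+2)\in[\frac13,1)$, and define

$$\kappa_*(\tau)=\frac r\tau\Big(\frac{F^2\tau}{4r}\Big)^\theta,\qquad E_*=\frac12\int_0^{\tau_1}\kappa_*(\tau)\,d\tau=\Big(\frac12+\frac1r\Big)\tau_1\kappa_*(\tau_1).$$

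The function $\kappa_*$ is decreasing, $\tau\kappa_*(\tau)$ is increasing, and direct substitution gives

$$2\sqrt{\kappa_*}\,(\tau\kappa_*/r)^{1/r}=F. \tag{10}$$

By (8), $F^2\tau_1/(4r)\le g_r^2c_r(\eta/d)^6\le1$. Using (8) again, for $\tau\le\tau_1$ we obtain

$$\kappa_*(\tau)\ge\frac1{256},\qquad E_*\ge\frac{\tau_1}{512},\qquad \tau\kappa_*(\tau)\le r\,(g_r^2c_r)^{1/3}\,\frac{\eta^2}{d^2}. \tag{11}$$

Put $\iota=16b\sqrt{\tau_1\kappa_*(\tau_1)}$. By (11), both $\iota$ and $E_*$ are at most an arbitrarily small multiple of $\eta$ when $c_r$ is small.

Let $C_{\rm end}$ be the matrix after the last update, which has weight $\tau_1$. Apply Lemma 4.2 with $s=1/(2\sqrt{\kappa_*(\tau_1)})$. By (8) we have $b\sqrt{\tau_1}\le\iota sF$, and by (10) we have $\tau_1/(8s^2)+(sF)^r=E_*$. Hence

$$\mathcal E(C_{\rm end})\le-\log\big(1-(1+\iota)^rE_*\big)\le(1+\eta)E_*. \tag{12}$$

The second part of Lemma 4.2 and the choice of $m$ give $\mathcal E(c_0I_d)\ge-\eta E_*$.

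Suppose that $\kappa>(1+7\eta)\kappa_*(\tau)$ in every iteration. The chosen $v$ has $|v|^2\le4d$, so $v^\top M_Cv\ge\kappa-\omega$ and $v^\top C^{-1}v\le4d/c_0$. Also $\omega\le\eta\kappa_*(\tau)$ by (11). By Lemma 4.1(iii) and the choice of $\alpha$, the update increases $\mathcal E$ by at least

$$\frac\alpha2(\kappa-2\omega)\ge\frac\alpha2(1+5\eta)\kappa_*(\tau)\ge\frac{1+5\eta}2\int_\tau^{\tau+\alpha}\kappa_*.$$

The interval $[0,\tau_0]$ contributes a fraction $\eta^{3\theta}\le\eta$ of $E_*$. Summing over the iterations therefore gives

$$\mathcal E(C_{\rm end})\ge\big((1+5\eta)(1-\eta)-\eta\big)E_*>(1+\eta)E_*,$$

which contradicts (12).

So $\kappa\le(1+7\eta)\kappa_*(\tau)$ in some iteration. There, (8) and (10) give

$$\widehat F\le(1+7\eta)^{3/2}(1+\iota)F\le(1+15\eta)F.$$

Finally, $Z$ is a linear image of an even log-concave vector, so it is symmetric and log-concave. ∎

**Corollary 4.4.** *For all $\varepsilon,\delta,r$ and $\eta>0$, there is a $T_0$ depending only on these four numbers with the following property. For every $T\ge T_0$, and every domain and norm given as above, there is an $(\varepsilon,\delta)$-differentially private mechanism with error at most*

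$$(1+\eta)\,\sigma_r(\varepsilon,\delta)\,F(S)\sqrt T$$

*whose noise is generated in time polynomial in $d$, $T$ and $\log R$.*

*Proof.* Let $\eta'$ be a small multiple of $\min\{\eta,1\}$. By Lemma 2.2, choose $\sigma$ with $\mathrm E\Delta(1/\sigma)<\delta$ and $(\mathrm E\sigma^r)^{1/r}\le(1+\eta')\sigma_r$. Run Algorithm 1 with accuracy $\eta'$, independently of the data, and use its output in (3) with parameter $\eta'$.

To control sampling errors, replace by zero every draw of norm greater than $B=4g_rd^{3/2}T^3$. Take $\zeta\le\min\{T^{-3},\eta'(8B)^{-r}\}$. Algorithm failure and approximate sampling then add at most $2\zeta B^r\le2\eta'F^r$ to the $r$-th moment of a draw, which gives the error bound.

By (8) and Markov's inequality, an exact draw is replaced with probability at most $T^{-3}$. The implemented noise is therefore within total variation $O(T^{-2}\log T)$ of a mixture of noises covered by Proposition 3.1. For $T\ge T_0$, the slack $\delta-\mathrm E\Delta(1/\sigma)$ absorbs both this discrepancy, through (2), and the $o(1)$ term of that proposition. ∎

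## 5 Applications to Linear Queries

In the examples we assume $\Delta^{-1}(\delta)\le1$, and write $\sigma_G=1/\Delta^{-1}(\delta)$. By (1), independent $N(0,\sigma_G^2T\Sigma)$ noise on each release is private exactly when $N(0,\Sigma)$ is admissible.

### 5.1 Examples

**Example 5.1 (Squared Euclidean error).** Let $r=2$, with the Euclidean norm. The Cramér–Rao inequality $\operatorname{Cov}(Z)\succeq J(Z)^{-1}$ shows that an admissible $Z$ can be replaced by $N(0,J(Z)^{-1})$ at no loss. Hence

$$F(S)^2=\inf\{\operatorname{Tr}\Sigma:\ v^\top\Sigma^{-1}v\le1\text{ for all }v\in S\}.$$

For every workload, the best Gaussian matrix mechanism is thus optimal among all mechanisms up to a factor $1+o(1)$. In particular, $T$ counting queries require root mean squared error $(1+o(1))\sigma_G\sqrt T$.

**Example 5.2 (Absolute error of counts).** Let $K=\{0,1\}$ and $r=1$. The least eigenvalue of $-d^2/dx^2+|x|$ is $a=1.01879\ldots$, where $-a$ is the first zero of the derivative of the Airy function. Thus $\inf_Z\,[\mathrm E|Z|+J(Z)/4]=a$. Optimizing over the scale of $Z$ gives $F=4(a/3)^{3/2}$, so

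$$\operatorname{opt}_T=(0.7916\ldots+o(1))\,\sigma_G\sqrt T.$$

Gaussian noise has the constant $\sqrt{2/\pi}=0.7978\ldots$. The minimizer is the Airy noise of Alghamdi et al. (2023a). Theorem 3.4 shows that neither correlation nor dependence on the data can improve on its constant.

**Example 5.3 (Maximum error of histograms).** Let $K=\{0,e_1,\dots,e_d\}$, with the $\ell_\infty$ norm. Independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$ have $J=\pi^2I_d$. Since $|v|\le\sqrt2$ on $S$, we get $F\le\pi\sqrt2$ in every dimension.

In contrast, an admissible Gaussian has $\operatorname{Var}(Z_i-Z_j)\ge4$ for $i\ne j$, by the Cauchy–Schwarz inequality. Sudakov's inequality then makes its error at least a constant times $\sqrt{\log d}$. Because $T_0$ does not depend on $d$, this unbounded gap appears at a fixed number of releases.

### 5.2 Discussion

The matching lower bound is asymptotic in $T$, with the domain and the norm fixed. We do not determine the optimal constant for a single release.

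For mechanisms that add data-independent noise, Proposition 3.3 applies at every data set size. For general mechanisms, Lemma 3.2 uses data sets of size exponential in $T$. Some lower bound on $n$ is necessary, since a constant output has error $O(n)$, but we do not know the smallest $n$ at which the limit takes effect.

Finally, the polynomial in Theorem 4.3 has high degree, and we have not tried to make the algorithm practical.

## References

- Alghamdi, W., Asoodeh, S., Calmon, F. P., Kosut, O., Sankar, L. and Wei, F. (2022). Cactus mechanisms: optimal differential privacy mechanisms in the large-composition regime. *ISIT*.
- Alghamdi, W., Asoodeh, S., Calmon, F. P., Gomez, J. F., Kosut, O. and Sankar, L. (2023a). Schrödinger mechanisms: optimal differential privacy mechanisms for small sensitivity. *ISIT*.
- Alghamdi, W., Asoodeh, S., Calmon, F. P., Gomez, J. F., Kosut, O. and Sankar, L. (2023b). Optimal multidimensional differentially private mechanisms in the large-composition regime. *ISIT*.
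- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Balle, B. and Wang, Y.-X. (2018). Improving the Gaussian mechanism for differential privacy. *ICML*.
- Bhaskara, A., Dadush, D., Krishnaswamy, R. and Talwar, K. (2012). Unconditional differentially private mechanisms for linear queries. *STOC*.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Ceperley, D. M. (1995). Path integrals in the theory of condensed helium. *Rev. Mod. Phys.* 67.
- Dagan, Y. and Kur, G. (2022). A bounded-noise mechanism for differential privacy. *COLT*.
- Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.
- Dong, J., Su, W. J. and Zhang, L. (2021). A central limit theorem for differentially private query answering. *NeurIPS*.
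- Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I. and Naor, M. (2006a). Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006b). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*. arXiv:1911.08339.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.
- Farokhi, F. and Sandberg, H. (2019). Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica* 99.
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*. arXiv:0907.3754.
- Hoffmann-Ostenhof, M. and Hoffmann-Ostenhof, T. (1977). "Schrödinger inequalities" and asymptotic behavior of the electron density of atoms and molecules. *Phys. Rev. A* 16.
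- Johnson, O. (2004). *Information Theory and the Central Limit Theorem*. Imperial College Press.
- Li, C., Hay, M., Rastogi, V., Miklau, G. and McGregor, A. (2010). Optimizing linear counting queries under differential privacy. *PODS*.
- Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
- Nikolov, A., Talwar, K. and Zhang, L. (2013). The geometry of differential privacy: the sparse and approximate cases. *STOC*. arXiv:1212.0297.
- Nikolov, A. and Tang, H. (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*. arXiv:2301.13850.
- Sommer, D. M., Meiser, S. and Mohammadi, E. (2019). Privacy loss classes: the central limit theorem in differential privacy. *PoPETs*.
- Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.
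- Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *J. Privacy and Confidentiality* 7.
- Wei, Y., Bienstock, A. and Polychroniadou, A. (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. Preprint.
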